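# Symmetric Data and Invariant Mechanisms: A Ramsey Criterion for Finite-Valued Observations with Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal reasoning beyond IID data assumes that a symmetry leaves causal mechanisms invariant, but data can only exhibit symmetry of the observed distribution. We determine which symmetries of the data guarantee that an invariant model exists. We work with countable acyclic graphs with hidden variables, finite ancestor sets and finite observed alphabets.

Let $\Lambda$ be a subgroup of a permutation group $\Gamma$. Every $\Gamma$-invariant distribution generated on a $\Gamma$-symmetric graph is also generated by $\Lambda$-invariant mechanisms, with the same latent projection, if and only if $\Lambda$ has a Ramsey property in $\Gamma$. Here symmetries may relabel hidden states. For $\Lambda=\Gamma$ the condition is extreme amenability. The proof rests on a compact standard form for hidden-variable models that commutes with all graph automorphisms.

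For exchangeable relational data no relabeling is needed. Once hidden causes may act at every finer level, one structural equation per variable and ordering of its entities suffices. For networks the ordering cannot be dropped in general. For panels it is irrelevant, and the causal bounds derived from these shared equations hold under arbitrary heterogeneity, up to any fixed tolerance, for all but a vanishing fraction of units.

## 1 Introduction

A causal mechanism can be learned because it acts more than once. Rabel and Runge [21] build a language for causal inference beyond IID data on this idea. Their models have one node per data point, and a symmetry declares which nodes share a mechanism. Identification is then derived from the declared invariance.

This invariance is an assumption about mechanisms, some of which involve hidden variables. What a researcher can usually defend is a weaker statement about observations, for example that site labels carry no information. Invariant mechanisms produce an invariant distribution. We study the converse:

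*If a causal graph explains an invariant distribution, do invariant mechanisms explain it too, without additional confounding?*

Where the answer is yes, invariant causal models have the kind of justification that de Finetti's theorem gives to conditionally IID models. Where it is no, an analyst who insists on invariant mechanisms may reject the true graph although the data are perfectly symmetric.

### 1.1 Why Averaging Fails

Every translate of a model for an invariant distribution generates the same distribution. The obvious way to symmetrize is therefore to choose a translate at random. But all mechanisms must then know which translate was chosen, so the choice is a new common cause of everything. Representation theorems for exchangeable arrays have a similar defect: their latent variables confound all variables at a given level, whatever the causal graph says.

### 1.2 Limits of Translates

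We instead take a limit of translates, chosen by a Ramsey argument to look more and more homogeneous. The obstacle is that mechanisms need not converge. If a hidden variable consists of infinitely many independent bits and unit $n$ reads bit $n$, any two mechanisms are far apart. Joint distributions do have limits, but the conditional independences of a causal model are not closed under limits.

We resolve this by enlarging each hidden variable by a fixed list of auxiliary coordinates. The required conditional independences then follow from linear inequalities between moments, and these pass to limits.

### 1.3 Contributions and Content

All results assume finite observed alphabets and finite ancestor sets. Hidden state spaces are standard Borel. Neither positivity nor faithfulness is assumed. After the definitions in §2, we obtain three theorems.

- **A standard form (§3, Theorem 1).** Every model can be replaced, with unchanged counterfactuals and latent projection, by a member of one compact family on which all graph automorphisms act.
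- **The criterion (§4, Theorem 2).** Invariance of the data under $\Gamma$ guarantees $\Lambda$-invariant mechanisms, for all graphs and up to latent projection, exactly when $\Lambda$ is Ramsey in $\Gamma$. Symmetries may relabel hidden states. This is the main result.
- **Shared equations (§5, Theorem 3).** For order-invariant relational data, structural equations can be literally shared on an explicit refinement of the graph. Corollaries treat exchangeable networks and unit-level effects in panels.

All proofs are in the appendix. We do not address the completeness conjectures of [21], which take invariance as given.

### 1.4 Related Literature

William et al. [24] give a permutation-invariant distribution on the triangle graph that has no realization by identical sources and mechanisms. They ask whether there are symmetries or scenarios for which symmetric observations do have symmetric realizations. Theorem 2 answers this for symmetries, with realizations understood as in Definition 2.4 and up to latent projection.

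The causal de Finetti theorem of Guo et al. [13] represents exchangeable sequences that satisfy certain conditional independences, using one independent latent parameter per mechanism. Hidden common causes of different variables are excluded there. The theorems of Aldous [1], Hoover [15], Kallenberg [18] and Jung et al. [16] cover richer symmetries but do not preserve a prescribed causal graph. We use Kallenberg's theorem as one step in Theorem 3. Hierarchical [23] and relational [6] causal models assume shared mechanisms from the outset.

The link between Ramsey properties and fixed points is due to Pestov [20] and to Kechris, Pestov and Todorcevic [19]; see also [11, 14]. For finite graphs, compactness of the set of compatible distributions follows from the cardinality bounds of [22].

Our standard form combines three known ideas: the correlation witnesses of weak regularity [10, 25], towers of kernels indexed by subsets [2], and the use of Skolem terms to build models with automorphisms [5]. The necessity proof adapts two-prover zero knowledge [4] and the protocol of Feige, Kilian and Naor [9].

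## 2 Models and Observations

We use graphs with one node per data point as in [21], but initially impose no relation between the mechanisms at different nodes.

### 2.1 Preliminaries

**Assumption 2.1 (Graphs).** A causal graph $G$ is a countable directed acyclic graph in which every node has finitely many ancestors. A nonempty set $O$ of nodes is observed, and the others are hidden. Each $v\in O$ has a finite alphabet $\mathcal X_v$, regarded as a subset of $[0,1]$. Automorphisms must preserve $O$ and the alphabets.

**Definition 2.2 (Symmetry).** Let $\Gamma$ be a group of permutations of a countable set of *entities*, such as samples, sites or times. A *$\Gamma$-set* is a countable set with a $\Gamma$-action in which every element $x$ has a finite *support*. This is a finite set of entities such that every $\gamma$ fixing it pointwise also fixes $x$.

A *$\Gamma$-graph* is a causal graph whose nodes form a $\Gamma$-set on which $\Gamma$ acts by automorphisms.

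### 2.2 Model

**Definition 2.3 (Model).** A model on $G$ assigns a standard Borel space $\mathcal X_i$ to each hidden node, and to every node a probability kernel $k_i$ from the states of its parents to $\mathcal X_i$. The kernels determine a joint law. Its marginal $P$ on $O$ is said to be *generated on $G$*.

**Definition 2.4 (Invariant Mechanisms).** Let a group $\Lambda$ act on $G$ by automorphisms. A model has *$\Lambda$-invariant mechanisms* if $\Lambda$ also acts on states by Borel bijections $\lambda:\mathcal X_i\to\mathcal X_{\lambda i}$, equal to the identity for observed $i$, such that
$$k_{\lambda i}(\lambda x,\lambda B)=k_i(x,B)$$
for all $\lambda$, all nodes $i$, all parent states $x$ and all Borel sets $B$.

Suppose that all these bijections are identities and that a symmetry fixing a node fixes its parents. Then each orbit shares one kernel, as in [21].

### 2.3 Latent Projection and Responses

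**Definition 2.5 (Latent Projection).** For a node $i$, consider the directed paths into $i$ whose interior nodes are hidden. Let $\operatorname{pa}(i)$ be the set of their observed starting points. Let $\sigma(i)$ consist of their hidden starting points together with $i$. The *reach* of a node $u$ is $\{v\in O:u\in\sigma(v)\}$.

Two graphs have the *same latent projection* if they have the same observed nodes, alphabets and sets $\operatorname{pa}(v)$ for $v\in O$, and each reach in either graph is contained in a reach in the other.

This is the projection of Evans [8]. It records direct causation and which sets of observed variables have a common hidden cause.

**Definition 2.6 (Response Laws).** Give each node $i$ an independent uniform variable $\omega_i$. A *response law* of $G$ is the joint law of a family
$$R_v(z)=g_{v,z}(\omega_{\sigma(v)})\in\mathcal X_v,\qquad v\in O,\quad z\in\mathcal X_{\operatorname{pa}(v)},$$
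with Borel $g_{v,z}$. We write $\mathcal R(G)$ for the set of response laws. The *observed law* of a response law is the law of the solution of $X_v=R_v(X_{\operatorname{pa}(v)})$.

Response functions [3] determine all interventional and counterfactual probabilities for observed variables. Spaces of laws carry the weak topology. The observed law depends continuously on the response law, since each $X_v$ is a function of finitely many finite-valued responses.

**Lemma 2.7 (Responses and Models).**

(a) The kernels of a model determine a response law with the same observed law. It is $\Lambda$-invariant if the mechanisms are.

(b) The observed law of any element of $\mathcal R(G)$ is generated on $G$.

(c) The set $\mathcal R(G)$ depends only on the latent projection.

## 3 A Compact Standard Form

We construct a space of models that is closed under limits and involves no choice that could break a symmetry of $G$.

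### 3.1 Witnesses

Let $\mathcal S$ be the family of nonempty subsets of the sets $\sigma(v)$, $v\in O$.

**Definition 3.1 (Terms).** We define terms $j$ recursively. Each has a variable $Z_j$ and a *scope* $\sigma(j)$.

1. Each pair $(v,z)$ from Definition 2.6 is a term with scope $\sigma(v)$. Its variable takes values in $\mathcal X_v$. These terms form the set $J_0$.
2. Let $S\in\mathcal S$, and let $\phi$ be a polynomial with integer coefficients in variables whose scopes lie in $S$. For each $u\in S$, the triple $(S,\phi,u)$ is a term with scope $S\setminus\{u\}$. Its variable takes values in $[0,1]$.

The set $J$ of all terms is countable, and automorphisms of $G$ act on it by renaming nodes. The *witness* of $(S,\phi)$ is
$$w_{S,\phi}=\prod_{u\in S}Z_{(S,\phi,u)}.$$
A monomial, always with coefficient one, *avoids* $S$ if none of its variables has a scope containing $S$.

**Definition 3.2 (Standard Laws).** Let $\mathcal K$ be the set of laws $\nu$ of $(Z_j)_{j\in J}$ under which variables with empty scope are almost surely constant and
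$$\mathbb E[\phi\,h]\le\mathbb E[\phi\,w_{S,\phi}]\tag{1}$$
for all $(S,\phi)$ as above and all monomials $h$ avoiding $S$.

Thus whatever correlation $\phi$ has with a product of variables that each miss part of $S$, the witness achieves it from inside $S$.

**Lemma 3.3 (Extension).** Every response law of $G$ is the $J_0$-marginal of some $\nu\in\mathcal K$.

### 3.2 Standard Models

**Definition 3.4 (Standard Graph).** The graph $G^+$ has the observed nodes of $G$ and a hidden node for each $S\in\mathcal S$, with state $Z_S=(Z_j:\sigma(j)=S)$. The parents of $S$ are its nonempty proper subsets. The parents of $v\in O$ are the elements of $\operatorname{pa}(v)$ and the hidden node $\sigma(v)$. Automorphisms of $G$ act on $G^+$, and on its hidden states by renaming coordinates.

**Theorem 1.** *Let $G$ satisfy Assumption 2.1. Then $G^+$ has the same latent projection as $G$, and $\mathcal K$ is compact and invariant under all automorphisms of $G$. Each $\nu\in\mathcal K$ determines a model $M_\nu$ on $G^+$ such that:*

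*(i) The response law of $M_\nu$ is the $J_0$-marginal of $\nu$. These marginals are exactly the elements of $\mathcal R(G)$.*

*(ii) Every automorphism $\gamma$ of $G$ carries the kernels of $M_\nu$ to those of $M_{\gamma\nu}$, at every argument.*

In particular, if $\Lambda$ fixes $\nu$, then $M_\nu$ has $\Lambda$-invariant mechanisms.

## 4 From Data to Mechanisms

Theorem 1 reduces the construction of invariant mechanisms to finding a fixed point. We now identify the groups for which this always succeeds, and show that for all other groups no construction works on every graph.

### 4.1 Ramsey Subgroups

**Definition 4.1 (Ramsey Property).** A subgroup $\Lambda\le\Gamma$ is *Ramsey in $\Gamma$* if the following holds. For every $\Gamma$-set $W$, every coloring $c$ of $W$ with finitely many colors and every finite $F\subset W$, there is $\gamma\in\Gamma$ such that
$$c(\gamma x)=c(\gamma x')\quad\text{whenever $x,x'\in F$ lie in the same $\Lambda$-orbit.}$$

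For a closed permutation group $\Gamma=\Lambda$, this is equivalent to *extreme amenability*: every continuous action on a nonempty compact Hausdorff space has a fixed point [19, §4]. The relative notion is studied in [14]. Our proofs use only Definition 4.1.

Suppose the entities form $s$ *sorts*, each a copy of $\mathbb Q$. We call $\operatorname{Aut}(\mathbb Q,<)^s$ their *order group*. The following facts are classical [11, 19, 20].

**Lemma 4.2 (Examples).**

(a) An order group is Ramsey in itself.

(b) A subgroup is Ramsey in the group of all permutations of a countably infinite set if and only if it preserves a linear order.

(c) In a countable group acting on itself by translation, only the trivial subgroup is Ramsey.

**Lemma 4.3 (Fixed Points).** Let $G$ be a $\Gamma$-graph and let $\Lambda$ be Ramsey in $\Gamma$. For every $\nu\in\mathcal K$, the closure of $\Gamma\nu$ contains a point fixed by $\Lambda$.

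### 4.2 The Criterion

**Theorem 2.** *Let $\Lambda\le\Gamma$ be permutation groups on a countable set. With all graphs subject to Assumption 2.1, the following are equivalent.*

*(a) $\Lambda$ is Ramsey in $\Gamma$.*

*(b) For every $\Gamma$-graph $G$, every $\Gamma$-invariant law generated on $G$ is also generated by $\Lambda$-invariant mechanisms, on a graph with the same latent projection and the same action of $\Lambda$ on observed nodes.*

*(c) For every $\Gamma$-graph $G$, every $\Gamma$-invariant law generated on $G$ is the observed law of a $\Lambda$-invariant element of $\mathcal R(G)$.*

*If these hold, the graph in (b) can be taken to be $G^+$. Moreover, given any $\rho\in\mathcal R(G)$ with the prescribed observed law, the invariant model can be chosen with its response law in the closure of $\Gamma\rho$.*

The last statement carries causal information over to the invariant model. If a causal effect of the true model lies in a closed interval at all its $\Gamma$-translates, it lies in that interval in the invariant model too.

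Condition (c) shows that the obstruction does not depend on how hidden states are compared. For a non-Ramsey pair, there are invariant data for which every compatible system of counterfactuals breaks the symmetry.

## 5 Relational and Panel Data

In Theorem 2 a symmetry may permute the coordinates of a hidden state. For order groups we can remove this freedom. Throughout this section, $\Lambda$ is an order group and $\Gamma$ is the group of all sort-preserving permutations. We call $\Gamma$-invariant laws *exchangeable*.

### 5.1 Shared Equations

**Definition 5.1 (Relational Graph).** A *relational graph* is a $\Lambda$-graph with an equivariant map $e$ that assigns to each node $i$ a finite support $e(i)$, such that $e(i')\subseteq e(i)$ for each parent $i'$ of $i$. We say that $i$ *involves* the entities in $e(i)$.

Examples are attributes of individuals, of site–time pairs, or of tuples of individuals. A node with $e(i)=\emptyset$ is a global context.

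**Definition 5.2 (Refinement and Tied Models).** The *refinement* $G^\sharp$ has the observed nodes of $G$, with edges from $\operatorname{pa}(v)$ to $v$. For each hidden node $u$ of $G$ and each finite set of entities $E\supseteq e(u)$, it has a hidden root $(u,E)$. This root is a parent of $v$ if $u\in\sigma(v)$ and $E\subseteq e(v)$.

In a *tied model*, the roots and private noises $\omega_v$ are independent uniform variables, and
$$X_v=f_v\big(X_{\operatorname{pa}(v)},\ \text{hidden parents of }v,\ \omega_v\big).$$
The functions $f_v$ are Borel and satisfy $f_{\lambda v}=f_v$ for all $\lambda\in\Lambda$, with arguments matched by $\lambda$. The responses of the model are $R_v(z)=f_v(z,\dots)$.

The refinement has the same latent projection as $G$. For instance, a hidden property of a site is supplemented by hidden properties of the individual samples at that site, which affect only variables that it already affected.

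**Theorem 3.** *Let $G$ be a relational graph satisfying Assumption 2.1. The $\Lambda$-invariant elements of $\mathcal R(G)$ are exactly the response laws of tied models on $G^\sharp$. An observed law is $\Lambda$-invariant and generated on $G$ if and only if it is generated by a tied model on $G^\sharp$.*

### 5.2 Exchangeable Networks

A tied equation for a network variable $X_{ij}$ may depend on whether $i<j$. For exchangeable data, this is the only asymmetry that is ever needed.

**Corollary 5.3 (Ranks as Context Variables).** Let $G$ satisfy Definition 5.1 with $\Gamma$ in place of $\Lambda$, and let $P$ be exchangeable and generated on $G$. Add to $G^\sharp$ one uniform hidden root per entity, its *rank*, as a parent of all observed nodes involving that entity.

(a) On this graph, $P$ is generated by equations tied under all of $\Gamma$. The observed variables are independent of the ranks.

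(b) The ranks can be omitted if no node involves two entities of the same sort. They leave the latent projection unchanged if, for each entity, some hidden node of $G$ reaches all observed nodes involving it.

(c) There are such $G$ and $P$, with every node involving two entities, for which no model with the latent projection of $G$ has $\Gamma$-invariant mechanisms and generates $P$.

### 5.3 Causal Effects

A *panel graph* is given by a finite acyclic graph of variables $v$, each with a set $B_v$ of sorts, where $B_w\subseteq B_v$ for each edge $w\to v$. A *unit* is a tuple $\alpha\in\mathbb Q^s$. The nodes are the pairs $(v,\alpha|_{B_v})$, and the edges are repeated within each unit.

For $\rho\in\mathcal R(G)$, let $\rho_\alpha$ be the joint law of the responses of the observed nodes of unit $\alpha$. It lies in a fixed finite-dimensional simplex and determines all causal effects within that unit. In a tied model it does not depend on $\alpha$. Let $\Theta(P)$ be the set of its values over all tied models on $G^\sharp$ that generate $P$.

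**Corollary 5.4 (Bounds under Heterogeneity).** Let $P$ be exchangeable and generated on a panel graph $G$, and let $\varepsilon>0$. There are $C,\delta>0$, depending only on $G$, $P$ and $\varepsilon$, with the following property. For every $\rho\in\mathcal R(G)$ with observed law $P$, every $n\times\dots\times n$ box contains at most $Cn^{s-\delta}$ units with
$$\operatorname{dist}(\rho_\alpha,\Theta(P))\ge\varepsilon.$$
Conversely, each point of $\Theta(P)$ is attained at all units by some such $\rho$.

### 5.4 Relation to Exchangeable Sequences

Suppose there is one sort and each observed variable has its own global hidden parent. Refinement then adds only private noise, and Theorem 3 gives the independent-mechanism representation of [13]. With a shared hidden parent, refinement matters.

**Example 5.5 (Hidden Context).** Let a global hidden $U$ be a parent of binary variables $X_n$ and $Y_n$, with edges $X_n\to Y_n$. Suppose the $X_n$ are independent fair bits and $Y_n=X_n$.

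Literally shared kernels on $G$ itself force $\Pr(X_n=1\mid U)=1/2$. The kernel of $Y_n$ must then copy $X_n$, so the average effect is one. On $G^\sharp$, the equations $X_n=Y_n=U_n$ give effect zero. The same happens on $G$ when $U$ is a sequence of bits and unit $n$ reads bit $n$.

Identification by conditioning within a context, as in [21, 23], therefore uses an assumption beyond exchangeability and the graph. Unit-level conclusions that remain valid on $G^\sharp$ need no such assumption, in the sense of Corollary 5.4.

## 6 Conclusion

For finite observed alphabets and finite ancestor sets, the Ramsey property decides whether a symmetry of the data can always be passed on to the mechanisms without new confounding. For exchangeable panels the mechanisms can be shared outright on the refined graph. For exchangeable networks they may also need an ordering of the entities.

Three questions remain outside our results. The criterion quantifies over all graphs, and particular graphs can behave better, as panels do. We do not know whether the additional hidden layer in Theorem 2 can be replaced by independent roots for every Ramsey group. Finally, our compactness argument does not cover continuous observed causes.

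## Reading Guide

The central argument is in Appendix B. Sufficiency in Theorem 2 follows from it in §C.1. The necessity proof in §C.2 needs only Appendix A and can be read separately. Appendix D converts standard models into shared equations.

We use two standard facts throughout. A kernel into a standard Borel space can be sampled by a Borel function of its argument and a uniform variable [17, Lemma 2.22]. One uniform variable encodes countably many independent ones.

## A Details on Models and Observations

**Proof of Lemma 2.7.** (a) For every node $i$ and $z\in\mathcal X_{\operatorname{pa}(i)}$, sample $Y_i(z)$ from $k_i$. In doing so, set the observed parents as in $z$ and each hidden parent $u$ to $Y_u(z|_{\operatorname{pa}(u)})$. Use independent noise for distinct pairs $(i,z)$, and collect the noises at $i$ into $\omega_i$. Then $Y_i(z)$ is a function of $\omega_{\sigma(i)}$, so $R_v=Y_v$ defines a response law.

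Put $X_i=Y_i(X_{\operatorname{pa}(i)})$ recursively. In a causal ordering of any finite ancestral set, the earlier noises determine $X_{\operatorname{pa}(i)}$ and the states of the parents of $i$. Given those noises, $X_i$ has law $k_i$ at those states. Hence $X$ has the law of the model.

The law of $Y$ is determined by the kernels, and its construction commutes with the maps of Definition 2.4. This gives the invariance statement.

(b) Let each hidden node store its own noise and the states of its hidden parents. Then $v$ has access to $\omega_{\sigma(v)}$. Let hidden nodes also store the values of their observed parents, so that $v$ has access to $X_{\operatorname{pa}(v)}$. It can then evaluate $R_v(X_{\operatorname{pa}(v)})$.

(c) Let $G$ and $G'$ have the same projection. Assign each node $u'$ of $G'$ to a node $u$ of $G$ whose reach contains that of $u'$. Let $\omega_u$ encode the noises of all nodes assigned to $u$. Every response function of $G'$ then has the form required for $G$. The other inclusion is symmetric. ∎

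## B Details on the Standard Form

### B.1 Existence of Witnesses

**Proof of Lemma 3.3.** Realize the response law by setting $Z_{(v,z)}=g_{v,z}(\omega_{\sigma(v)})$, and fix $\varepsilon>0$. We recursively define every $Z_j$ as a Borel function of $\omega_{\sigma(j)}$.

Suppose the variables of a pair $(S,\phi)$ have been defined. Then $\phi$ is a bounded function of $\omega_S$. Let
$$a_{S,\phi}=\sup_{(b_u)}\ \mathbb E\Big[\phi\prod_{u\in S}b_u(\omega_{S\setminus\{u\}})\Big],$$
where the $b_u$ range over Borel functions into $[0,1]$. Choose $(b_u)$ within $\varepsilon$ of the supremum and put $Z_{(S,\phi,u)}=b_u(\omega_{S\setminus\{u\}})$. Variables with empty scope are then constants.

Let $h$ be a monomial avoiding $S$. Assign each of its factors to an element of $S$ missing from that factor's scope. Once the noises outside $S$ are fixed, $h$ is a product of the form in the supremum, and $\phi$ is unaffected. By Fubini's theorem,
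$$\mathbb E[\phi h]\le a_{S,\phi}\le\mathbb E[\phi\,w_{S,\phi}]+\varepsilon.$$

The laws of $Z$ lie in a compact metrizable space. Take a limit point as $\varepsilon\to0$. Expectations of polynomials are continuous, so the limit satisfies (1), and variables with empty scope have variance zero. The $J_0$-marginal is unchanged. ∎

### B.2 Conditional Independence

Fix $S\in\mathcal S$ and a nonconstant monomial $g$ in the coordinates of $Z_S$. Let $N_0(g)=\emptyset$. Let $N_{n+1}(g)$ consist of $N_n(g)$ and all terms $(S,\phi,u)$ such that

- $\phi$ uses only variables of $g$ and variables indexed by $N_n(g)$, and
- the degree and the absolute coefficients of $\phi$ are at most $n$.

These sets are finite, their terms have scopes of size $|S|-1$, and $N_n(\gamma g)=\gamma N_n(g)$ for every automorphism $\gamma$. Let $\mathcal F_g$ be the $\sigma$-field generated by the variables indexed by $\bigcup_nN_n(g)$.

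**Lemma B.1 (Screening).** Under every $\nu\in\mathcal K$,
$$\mathbb E[g\mid Z_j:\sigma(j)\not\supseteq S]=\mathbb E[g\mid\mathcal F_g].$$

**Proof.** Let $d=\pm(g-\mathbb E[g\mid\mathcal F_g])$, and let $h$ be a monomial avoiding $S$. Polynomials in bounded variables are dense in $L^2$ of the $\sigma$-field they generate. So for $\varepsilon>0$ there are an integer $m>0$ and an integer polynomial $\phi$, in the variables of $g$ and those generating $\mathcal F_g$, with $\|d-\phi/m\|_1<\varepsilon$.

By construction, $w_{S,\phi}$ is $\mathcal F_g$-measurable, so $\mathbb E[d\,w_{S,\phi}]=0$. Both $h$ and $w_{S,\phi}$ take values in $[0,1]$. Inequality (1) gives
$$\mathbb E[dh]\le\frac{\mathbb E[\phi h]}m+\varepsilon\le\frac{\mathbb E[\phi\,w_{S,\phi}]}m+\varepsilon\le2\varepsilon.$$
This holds for both signs and all $\varepsilon$, so $\mathbb E[dh]=0$. By density, $d$ is orthogonal to every square-integrable function of $(Z_j:\sigma(j)\not\supseteq S)$. These variables include the generators of $\mathcal F_g$, and the claim follows. ∎

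### B.3 Equivariant Kernels

**Proof of Theorem 1.**

*Step 1: The graph and the space.* Ancestor sets in $G^+$ are finite. The reach of its hidden node $S$ is $\{v:S\subseteq\sigma(v)\}$, which is the intersection of the reaches of the members of $S$. For $S=\{u\}$ it is the reach of $u$. So the latent projections agree.

The conditions defining $\mathcal K$ are closed, and automorphisms permute them. Hence $\mathcal K$ is compact and invariant.

*Step 2: The kernels.* The observed mechanisms are the deterministic maps
$$X_v=Z_{(v,X_{\operatorname{pa}(v)})}.$$
For $|S|=1$, let $k_S$ be the law of $Z_S$ under $\nu$.

For $|S|\ge2$ we need a version of a conditional law that involves no choices. Let $g$ be as in §B.2. Partition the parent states $x$ of $S$ by the values $\lfloor2^nx_j\rfloor$, $j\in N_n(g)$. Let $m_{g,n}(x)$ be the conditional mean of $g$ on the cell of $x$, or zero if that cell is $\nu$-null. Put
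$$m_g(x)=\limsup_{n}m_{g,n}(x).$$
By martingale convergence, $m_g$ is a version of $\mathbb E[g\mid\mathcal F_g]$.

If $(m_g(x))_g$ is the moment sequence of a probability measure on the state space of $S$, let $k_S(x,\cdot)$ be that measure. Otherwise let it be the point mass at the state whose coordinates are all minimal. The moment map is a continuous injection of a compact space, hence a homeomorphism onto its compact image. So $k_S$ is a Borel kernel.

Every step of this definition commutes with renaming nodes and terms. This proves (ii).

*Step 3: The joint law.* By Lemma B.1, $k_S$ is a conditional law of $Z_S$ given all variables whose scopes do not contain $S$. For $|S|=1$ this uses that $\mathcal F_g$ is trivial, being generated by variables with empty scope.

List any finite subfamily of $\mathcal S$ that is closed under nonempty subsets in order of increasing size. No set listed before $S$ contains $S$, and all parents of $S$ come before it. The chain rule shows that the kernels $k_S$ generate the law of $(Z_S)_{S\in\mathcal S}$ under $\nu$.

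The response law of $M_\nu$ is therefore the $J_0$-marginal of $\nu$. It belongs to $\mathcal R(G^+)=\mathcal R(G)$ by Lemma 2.7. Lemma 3.3 completes (i). ∎

## C Details on the Criterion

### C.1 Sufficiency

**Proof of Lemma 4.2.** (a) From each $\Lambda$-orbit meeting $F$, choose a representative $x$ and a support $A_x$. Write each element of $F$ as $\lambda x$, and let $E$ be the union of the resulting sets $\lambda A_x$.

If $\gamma$ is increasing on $A_x$ in each sort, then $c(\gamma x)$ depends only on the set $\gamma A_x$. This defines finitely many colorings of finite sets of entities, each for prescribed sizes in the sorts. The product Ramsey theorem [12] gives a set, with as many elements of each sort as $E$, on whose subsets each of these colorings is constant. Any $\gamma$ mapping $E$ increasingly into this set works.

(b) If $\Lambda$ preserves a linear order, the same argument applies with "increasing" referring to that order. Conversely, color ordered pairs of distinct entities according to a fixed linear order. The Ramsey property gives linear orders that are $\Lambda$-invariant on larger and larger finite sets of pairs. A limit point is a $\Lambda$-invariant linear order.

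(c) Let $1\ne\lambda\in\Lambda$. The graph on $\Gamma$ with edges $\{\gamma,\gamma\lambda\}$ has degree at most two, so it has a proper coloring with three colors. Definition 4.1 fails for $F=\{1,\lambda\}$. ∎

**Proof of Lemma 4.3.** Each monomial involves finitely many nodes, so the monomials form a $\Gamma$-set. Write $\nu(g)$ for the moment of $g$. Apply Definition 4.1 to the coloring $\lfloor n\nu(g)\rfloor$ and the first $n$ monomials of an enumeration. We obtain $\gamma_n$ with
$$|\nu(\gamma_ng)-\nu(\gamma_ng')|\le1/n$$
whenever $g$ and $g'$ are among these monomials and lie in one $\Lambda$-orbit.

Since $(\gamma_n^{-1}\nu)(g)=\nu(\gamma_ng)$, any limit point of $\gamma_n^{-1}\nu$ has $\Lambda$-invariant moments. It is therefore fixed by $\Lambda$. ∎

**Proof of Theorem 2, (a) ⇒ (b) ⇒ (c).** Let $\rho\in\mathcal R(G)$ have a $\Gamma$-invariant observed law $P$. Extend $\rho$ to $\nu\in\mathcal K$, and let $\nu^*$ be a fixed point from Lemma 4.3. Its $J_0$-marginal lies in the closure of $\Gamma\rho$, so its observed law is $P$. By Theorem 1, $M_{\nu^*}$ has $\Lambda$-invariant mechanisms. This proves (b) and the final statement of the theorem.

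Lemma 2.7 (a) and (c) show that (b) implies (c). ∎

### C.2 Necessity

We build a model whose observations certify that a hidden coloring breaks the symmetry, while revealing nothing else about that coloring.

**Proof of Theorem 2, (c) ⇒ (a).** Suppose Definition 4.1 fails for $W$, a coloring $c:W\to\mathbb Z/m$ and $F=\{x_1,\dots,x_k\}$. Let $\mathcal T$ be the $\Gamma$-orbit of $(x_1,\dots,x_k)$, and put
$$\Pi=\{(c(t_1),\dots,c(t_k)):t\in\mathcal T\}.$$
No element of $\Pi$, read as a coloring of $F$, is constant on each $\Lambda$-orbit.

Let $\Sigma=(\mathbb Z/m)^{\{1,\dots,k\}\times\{0,1\}}$. Define $f:\Sigma\to\mathbb Z/2$ by $f(s)=0$ if $(s_{a,0}+s_{a,1})_a\in\Pi$, and $f(s)=1$ otherwise.

*Step 1: The model.* Each $x\in W$ has three nodes.

- A hidden root $U_x=(s_{x,0},s_{x,1})$, uniform subject to $s_{x,0}+s_{x,1}=c(x)$.
- An observed fair bit $Q_x$ without parents.
- An observed variable $Y_x=s_{x,Q_x}$ with parents $U_x$ and $Q_x$.

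Each $t\in\mathcal T$ has a hidden root $U_t=(y,p)$, where $y\in\Sigma$ and $p:\Sigma\to\mathbb Z/2$ are independent and uniform. Write $s=(s_{t_a,q})_{a,q}$, so that $f(s)=0$, and put
$$r=s-y,\qquad p'=p+f(\,\cdot\,+r),\qquad b=p(y).$$

The *fields* of $t$ are the entries $y_{a,q}$ and $r_{a,q}$ together with $p$, $p'$ and $b$. The *views* are the following sets of fields:
$$\{y,p,b\},\qquad\{r,p,p'\},\qquad\{y,p',b\},\qquad\{y_{a,q},r_{a,q}\}.$$
Here $y$ and $r$ stand for all their entries, and there is one view of the last kind for each $(a,q)$.

Each $t$ also has four observed nodes.

- $V_t$, with parents $Q_{t_1},\dots,Q_{t_k}$, names a view. It is uniform among the first three views and the $k$ views of the last kind with $q=Q_{t_a}$.
- $L_t$, with parent $V_t$, names a uniformly chosen field of that view.
- $B_t$, with parents $V_t,U_t,U_{t_1},\dots,U_{t_k}$, reports the fields in the view $V_t$.
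- $B_t'$, with parents $L_t,U_t,U_{t_1},\dots,U_{t_k}$, reports the field $L_t$.

This is a $\Gamma$-graph $G$ satisfying Assumption 2.1. Let $P$ be the observed law.

*Step 2: $P$ is $\Gamma$-invariant.* The $Y_x$ are independent and uniform, and independent of the questions $(Q,V,L)$. Condition on all questions and all $U_x$. The $B_t$ are then independent, with the following laws.

| View | Law of $B_t$ |
|---|---|
| $\{y,p,b\}$ | $(y,p)$ uniform, $b=p(y)$ |
| $\{r,p,p'\}$ | $(r,p)$ uniform, $p'=p+f(\cdot+r)$ |
| $\{y,p',b\}$ | $(y,p')$ uniform, $b=p'(y)$ |
| $\{y_{a,q},r_{a,q}\}$ | uniform subject to $y_{a,q}+r_{a,q}=Y_{t_a}$ |

The third row uses $f(y+r)=0$. Finally, $B_t'$ repeats the field $L_t$ of $B_t$. This describes $P$ by the same rule at every $x$ and every $t$, so $P$ is $\Gamma$-invariant.

*Step 3: Every explanation contains a pattern from $\Pi$.* Take any element of $\mathcal R(G)$ with observed law $P$, and let $t=(x_1,\dots,x_k)$. The questions have no hidden ancestors. They are therefore independent of the responses of $Y_{x_a}$, $B_t$ and $B_t'$. So an identity that holds almost surely among the observations holds almost surely among the responses to each combination of questions of positive probability.

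The responses of $B_t'$ assign a value to every field. These values agree with the response of $B_t$ to every view, because each pair of a view and one of its fields has positive probability. Hence they satisfy all of
$$b=p(y),\qquad p'=p+f(\,\cdot\,+r),\qquad b=p'(y),\qquad y_{a,q}+r_{a,q}=R_{Y_{x_a}}(q).$$
The first three identities give $f(y+r)=0$. Setting $\hat c(x)=R_{Y_x}(0)+R_{Y_x}(1)$, we obtain
$$(\hat c(x_1),\dots,\hat c(x_k))\in\Pi\quad\text{almost surely.}\tag{2}$$

*Step 4: No explanation is $\Lambda$-invariant.* The sets $\sigma(Y_x)=\{Y_x,U_x\}$ are disjoint, so the $\hat c(x)$ are independent. If the response law were $\Lambda$-invariant, their laws would be constant on $\Lambda$-orbits. Choose a color of positive probability for each orbit. With positive probability every $x_a$ receives the color of its orbit, which contradicts (2). Thus (c) fails. ∎

## D Details on Relational Data

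### D.1 Coding of Arrays

We consider arrays $(W_D)$ indexed by finite sets $D$ of entities. The entry $W_D$ takes values in a standard Borel space that depends only on the orbit of $D$ under the order group. The array is *order-invariant* if its law is invariant under that group.

Write $\zeta_{\subseteq D}=(\zeta_{D'})_{D'\subseteq D}$, and similarly $\zeta_{\subsetneq D}$. Borel functions $g_D$ of such arguments are *tied* if they depend only on the orbit of $D$, with arguments matched by the increasing bijection.

We use the following theorem of Kallenberg [18, Theorem 7.15]. Let an array $(W_K')$ with values in a Borel space be indexed by the finite subsets of $\mathbb N$, and let its law be invariant under all increasing maps $\mathbb N\to\mathbb N$. Then it has the law of $(g_{|K|}(\zeta_{\subseteq K}))_K$, for Borel functions $g_n$ and independent uniform variables $\zeta_K$.

**Lemma D.1 (Several Sorts).** An order-invariant array has the law of $(g_D(\zeta_{\subseteq D}))_D$, for tied $g_D$ and independent uniform $\zeta_D$.

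**Proof.** Regard $\mathbb N$ as a subset of every sort. Let $K\subset\mathbb N$ be finite, and let $\mathbf n=(n_1,\dots,n_s)$ have sum $|K|$. Form $D(K,\mathbf n)$ by placing the first $n_1$ elements of $K$ in the first sort, the next $n_2$ in the second, and so on.

The array $W_K'=(W_{D(K,\mathbf n)})_{\mathbf n}$ satisfies the hypothesis of Kallenberg's theorem. Let $g_D$ be the component of $g_{|D|}$ indexed by the sort sizes of $D$.

List a finite set $E$ of entities sort by sort, increasingly within each sort. By invariance we may assume that its $i$-th element is the integer $i$ of its sort. Then every $D\subseteq E$ equals $D(K,\mathbf n)$, where $K$ is its set of positions. So $(W_D)_{D\subseteq E}$ has the required law. ∎

The next lemma keeps previously chosen noise in place. It is related to the inversion arguments of [18, Chapter 7].

**Lemma D.2 (Relative Coding).** Let $(U_D,Y_D)_D$ be order-invariant, and let the $U_D$ be independent. Then there are tied functions $f_D$ such that
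$$(U_D,Y_D)_D\overset{d}{=}\big(U_D,\ f_D(U_{\subseteq D},\xi_{\subseteq D})\big)_D,$$
where the $\xi_D$ are independent uniform variables, independent of $U$.

**Proof.** By Lemma D.1 we may assume that $(U_D,Y_D)=g_D(\zeta_{\subseteq D})$.

*Step 1: $U_D$ is independent of $\zeta_{\subsetneq D}$.* This is trivial for $D=\emptyset$, so let $r=|D|\ge1$. Take functions $\psi$ and $h_d$, $d\in D$, bounded by one in absolute value, with $\mathbb E\psi(U_D)=0$. It suffices to show that
$$\tau=\mathbb E\Big[\psi(U_D)\prod_{d\in D}h_d(\zeta_{\subseteq D\setminus\{d\}})\Big]$$
vanishes.

Replace each $d\in D$ by $N$ nearby entities of the same sort, taken from disjoint intervals. Each $\mathbf i\in\{1,\dots,N\}^r$ then selects a set $D(\mathbf i)$ in the orbit of $D$. Put $a(\mathbf i)=\psi(U_{D(\mathbf i)})$, and let $b_d(\mathbf i)$ be the corresponding value of $h_d$. The latter does not depend on the $d$-th index. Applying the Cauchy–Schwarz inequality once in each index gives
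$$\Big|\operatorname*{avg}_{\mathbf i}\,a(\mathbf i)\prod_db_d(\mathbf i)\Big|^{2^r}\le\operatorname*{avg}_{\mathbf i^0,\mathbf i^1}\ \prod_{\eta\in\{0,1\}^r}a(i_1^{\eta_1},\dots,i_r^{\eta_r}).$$

The average on the left has expectation $\tau$. On the right, a term in which $\mathbf i^0$ and $\mathbf i^1$ differ in every index is a product of independent centered variables. The remaining terms make up a fraction at most $r/N$. Jensen's inequality gives $|\tau|^{2^r}\le r/N$ for all $N$, so $\tau=0$.

*Step 2: Sampling $U$ first.* List the subsets of any finite set of entities by increasing size. Given the earlier $\zeta$'s, which determine the earlier $U$'s, the law of $(U_D,\zeta_D)$ depends only on $\zeta_{\subsetneq D}$. By Step 1, its first marginal is the unconditional law of $U_D$.

Sample the conditional law of $\zeta_D$ given $(U_D,\zeta_{\subsetneq D})$ by a function $\kappa_D(U_D,\zeta_{\subsetneq D},\xi_D)$, chosen once per orbit. Starting from $U$ and an independent $\xi$, define recursively
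$$\tilde\zeta_D=\kappa_D(U_D,\tilde\zeta_{\subsetneq D},\xi_D).$$
The chain rule gives $(U,\tilde\zeta)\overset d=(U,\zeta)$. Substituting $\tilde\zeta$ into the second component of $g_D$ yields $f_D$. ∎

### D.2 Shared Equations

**Proof of Theorem 3.** A tied model has a $\Lambda$-invariant response law, and this law lies in $\mathcal R(G^\sharp)=\mathcal R(G)$.

Conversely, let $\rho\in\mathcal R(G)$ be $\Lambda$-invariant. By Lemmas 3.3, 4.2 (a) and 4.3, it is the $J_0$-marginal of a $\Lambda$-fixed $\nu\in\mathcal K$. Let $k_S$ be the invariant kernels of $M_\nu$.

*Step 1: Supports.* Put $e(S)=\bigcup_{u\in S}e(u)$ and $e(v,z)=e(v)$. Let $e(S,\phi,u)$ be the union of $e(S)$ and the sets $e(j)$ for all $j$ occurring in $\phi$. Then $e(j)$ is an equivariant choice of support, and it contains $e(\sigma(j))$.

An increasing map that preserves a finite set fixes it pointwise. So the stabilizer of $S$ is the pointwise stabilizer of $e(S)$, and likewise for terms.

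*Step 2: Coding the hidden nodes.* Take independent uniform variables $\xi_{T,E}$ for $T\in\mathcal S$ and finite $E\supseteq e(T)$. For all terms with nonempty scope we construct Borel functions
$$Z_j=F_j\big(\xi_{T,E}:T\subseteq\sigma(j),\ E\subseteq e(j)\big),\qquad F_{\lambda j}=F_j,\tag{3}$$
whose joint law is the one given by $\nu$. We proceed by induction on the size $r$ of the scope.

Choose one $S$ of size $r$ from each orbit and put $A=e(S)$. Compute the parents of $S$ by (3), and sample $Z_S$ from $k_S$. For each finite set $D$ of entities disjoint from $A$, let
$$U_D=(\xi_{T,E}:T\subsetneq S,\ E\setminus A=D),\qquad Y_D=(Z_j:\sigma(j)=S,\ e(j)=A\cup D).$$

The stabilizer of $S$ is itself an order group, whose sorts are the intervals left after removing $A$. Any two of its elements that map $D$ to $D'$ induce the same matching of the coordinates above. So the value spaces along an orbit are identified unambiguously.

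The array $(U,Y)$ is order-invariant, because $k_S$ and the functions already constructed are invariant. The $U_D$ are independent. Lemma D.2, with $\xi_D=\xi_{S,A\cup D}$, gives functions of the form (3) for all coordinates of $Z_S$. They are tied under the stabilizer of $S$, so they extend consistently to the orbit of $S$.

Different sets $S$ use different new noises. Given all $\xi_{T,E}$ with $|T|<r$, the resulting $Z_S$ with $|S|=r$ are therefore independent with laws $k_S$. This completes the induction.

*Step 3: Assigning the noise.* Equation (3) for $j=(v,z)$ realizes $\rho$. Choose $u(T)\in T$ equivariantly, which is possible because the stabilizer of $T$ fixes its members.

If $u(T)$ is hidden, store $\xi_{T,E}$ in the root $(u(T),E)$. Every observed $v$ that uses this variable has $u(T)\in\sigma(v)$ and $E\subseteq e(v)$, so it is a child of that root. If $u(T)$ is an observed node $v$, only $v$ can use the variable, and only when $E=e(v)$. In that case store it in $\omega_v$.

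Each root or private noise receives countably many variables, all fixed by its stabilizer. Encode them by one uniform variable, choosing the encoding once per orbit. This gives a tied model on $G^\sharp$ with response law $\rho$.

The statement about observed laws follows from the above and Theorem 2 (c). ∎

### D.3 Networks and Effects

**Proof of Corollary 5.3.** (a) Take a tied model for $P$ from Theorem 3. The ranks almost surely define a linear order on each sort. At a node $v$, choose $\gamma\in\Gamma$ that maps $e(v)$, ordered by rank, increasingly into the standard order. Use the equation of $\gamma v$, with arguments matched by $\gamma$. In the null event of a tie within $e(v)$, output $\min\mathcal X_v$.

Two choices of $\gamma$ agree on $e(v)$ up to an element of $\Lambda$, and $e(v)$ supports $v$ and its parents. So the equation is well defined, uses only the ranks of $e(v)$, and is tied under $\Gamma$.

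Given the ranks, a single $\gamma$ serves all nodes of any finite ancestral set. The conditional observed law on that set is therefore that of $\gamma^{-1}P=P$.

(b) If no node involves two entities of one sort, every $\gamma$ is admissible above, so the original equations are already tied under $\Gamma$. The second statement is immediate from Definition 2.5.

(c) Apply §C.2 with both groups equal to $\Gamma$. Let $W$ be the ordered pairs of distinct entities of one sort, let $c(i,j)$ indicate whether $i<j$, and let $F=\{(0,1),(1,0)\}$. Every node of the resulting graph involves two entities. ∎

**Proof of Corollary 5.4.** Call a unit *bad* if $\operatorname{dist}(\rho_\alpha,\Theta(P))\ge\varepsilon$. Suppose that for every $m$ some response law with observed law $P$ has an $m\times\dots\times m$ box of bad units. Applying elements of $\Lambda$, we may assume that these boxes increase to $\mathbb Q^s$.

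Extend the response laws to $\mathcal K$ and take a limit point. It has observed law $P$, and all its units are bad. These two properties define a closed $\Lambda$-invariant subset of $\mathcal K$, which contains a fixed point by Lemma 4.3. By Theorem 3, the response law of this fixed point comes from a tied model on $G^\sharp$. Its unit law therefore lies in $\Theta(P)$, a contradiction.

So there is an $m$, depending only on $G$, $P$ and $\varepsilon$, for which no such box exists. If $s=1$, there are fewer than $m$ bad units. For $s\ge2$ we use the theorem of Erdős [7]: a subset of $\{1,\dots,n\}^s$ that contains no product of $s$ sets of size $m$ has at most $C_{s,m}\,n^{s-1/m^{s-1}}$ elements. This proves the bound.

The converse holds because every tied model on $G^\sharp$ has its response law in $\mathcal R(G)$. ∎
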